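\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\rb}{r^{\mathrm b}}
\newcommand{\ro}{r^{\mathrm o}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-Sided Error Bounds and Optimal Sample Complexity\\
for Nudging with Learned Surrogates}
\author{Claude}
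\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nudging estimates the state of a dynamical system by feeding partial
observations back into a model of the dynamics. For a learned model, Li and
Sanz-Alonso bounded the tracking error by the supremum of the model residual,
provided that the residual has a small Lipschitz constant. We first remove this
proviso. We then identify the quantity that governs the error: under their
condition, or a time-averaged version of it, the tracking error is bounded above
\emph{and below} by time integrals of the residual along the true trajectory.
These bounds are pathwise and allow observation noise. They imply that tracking
needs fewer data than learning the dynamics. For a vector field on $\R^d$ of
H\"older smoothness $m>1$ and a trajectory with speed bounded below, $M$ noisy
values of the field give tracking error of order $M^{-m/(2m+d-1)}$, uniformly in
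time, whereas the field itself can only be learned at the rate $M^{-m/(2m+d)}$.
No assimilation algorithm achieves a better rate in general. Up to logarithms,
$d$ can be replaced by the box dimension of an unknown set that carries the
trajectories and the training data.
\end{abstract}

\section{Introduction}

Let $u$ be a solution in $\R^d$ of
\begin{equation}\label{eq:truth}
\dot u=F(u),
\end{equation}
whose initial state is not known. Continuous data assimilation aims to recover
$u(t)$ from the history of $I_hu$, where $I_h$ is a linear observation map. When
only a surrogate $F_M$ of $F$, learned from $M$ samples, is available, the
nudging algorithm of Azouani, Olson and Titi \cite{AOT} takes the form
\begin{equation}\label{eq:nudge}
dv=\bigl(F_M(v)-\mu I_h(v-u)\bigr)\,dt+\mu\Gamma\,dW_t .
\end{equation}
Here $\mu>0$, $W$ is a standard Brownian motion, and the matrix $\Gamma$ models
observation noise as in \cite{BOT}. Throughout, we write
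\[
w:=v-u,\qquad r_M:=F_M-F,\qquad q:=\mu^2\operatorname{Tr}(\Gamma\Gamma^\top).
\]

Li and Sanz-Alonso \cite{LS} measure the residual $r_M$ by its supremum
$\delta_M$ and its Lipschitz constant $\ell_M$ on a ball $\cB_*$ that eventually
contains $u$ and $v$. Their main result \cite[Theorem 3.8]{LS} states that if
$\Gamma=0$ and
\begin{equation}\label{eq:LScond}
\gamma_M:=\mu-2(C_{\rm sq}+\ell_M)>0,\qquad \mu c_0^2h^2<\nu,
\end{equation}
then $|w|^2$ decays at rate $\gamma_M$ down to the floor
\begin{equation}\label{eq:LSfloor}
\limsup_{t\to\infty}|w(t)|^2\le\frac{\delta_M^2}{\lambda_1\nu_{\rm eff}\gamma_M}.
\end{equation}
The structural constants are recalled in Remark \ref{rem:LS}. Because $\ell_M$
appears in \eqref{eq:LScond}, their nonparametric sample complexity bound uses
derivative labels.

The estimate \eqref{eq:LSfloor} treats the residual as if it always pushed in
the same direction. Statistical errors change sign on small scales, however, and
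a moving trajectory averages them. This paper proves a tracking theorem that
captures this cancellation, and uses it to determine how many training samples
nudging requires.

\subsection{Main contributions and outline}
\begin{itemize}
\item Section \ref{sec:setting} isolates the stability property that we use. It
follows from the conditions for nudging with the exact model, and a cutoff makes
it global.
\item Section \ref{sec:track} treats tracking. Proposition \ref{prop:sup} proves
\eqref{eq:LSfloor} with no condition on $\ell_M$. The main result, Theorem
\ref{thm:main}, bounds the error from above and below by the integrated
residual. Corollary \ref{cor:floor} deduces the true size of the error floor
under \eqref{eq:LScond}, and a necessary and sufficient condition for exact
synchronization.
\item Section \ref{sec:samples} treats sample complexity, with noisy
observations and without derivative labels. Theorem \ref{thm:poly} attains the
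rate $M^{-m/(2m+d-1)}$ by least squares. Theorem \ref{thm:fractal} replaces $d$
by the dimension of the data, which may be fractal. Theorem \ref{thm:lower}
gives matching lower bounds for all algorithms.
\end{itemize}

\subsection{Related work}

\paragraph{Data assimilation with surrogate models}
The closest work is \cite{LS}, whose framework and cutoff construction we adopt.
In discrete time, accuracy of 3DVar and of ensemble Kalman filters with
surrogates was proved in \cite{ASW,SW} under uniform bounds on the one-step
error. Those proofs draw the contraction from the true dynamics, and the
elementary Proposition \ref{prop:sup} carries this idea to continuous time. All
these results are upper bounds in terms of a supremum of the model error.

\paragraph{Perturbations that are small on average}
Strauss and Yorke \cite{SY} showed that uniform asymptotic stability survives
forcing whose integrals over unit intervals tend to zero. Corollary
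\ref{cor:floor} is a quantitative relative of their theory. For residuals with
large derivatives we use the averaged fields and nonlinear Young integrals of
Catellier and Gubinelli \cite{CG}; see also \cite{HL}. Lemma \ref{lem:young} is
the basic estimate of that theory. Iteration over time windows is familiar from
the stability analysis of Young equations \cite{GNS,DHC}.

\paragraph{Estimation of vector fields and integral curves}
The rate $M^{-m/(2m+d)}$ for regression is due to Stone \cite{Stone}.
Koltchinskii, Sakhanenko and Cai \cite{KSC} found that one dimension is gained
when the target is an integral curve. They consider $C^2$ fields, uniform
inputs, a known initial state and a finite horizon; curves on a known manifold
are studied in \cite{CHM}. The proof in \cite{KSC} needs consistent derivative
estimates, through the condition $Mb^{d+2}\to\infty$ on the bandwidth $b$. At
the optimal bandwidth this condition fails for $m\le3/2$. We obtain the gain for
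tracking from an unknown initial state, uniformly in time, for every $m>1$, and
on unknown fractal supports. The last of these results also uses minimax linear
weights \cite{Donoho} and the leave-one-out leverage argument of \cite{FW}.

\section{Stability of the nudged dynamics}\label{sec:setting}

This section fixes the structural conditions. We write $|\cdot|$ for the
Euclidean norm and $B_R$ for the closed ball of radius $R$ about the origin. The
fields $F$ and $F_M$ are locally Lipschitz. The lemmas of Sections
\ref{sec:setting}--\ref{sec:samples} are proved in Appendix \ref{app:aux}.

\subsection{Squeezing and stable fields}

\begin{definition}[Squeezing and stability]
Let $0<\kappa\le\Lambda$. A continuous field $G$ is \emph{$\kappa$-squeezing} on
a set $\cB$ if
\[
\ip{G(z')-G(z)-\mu I_h(z'-z)}{z'-z}\le-\kappa|z'-z|^2,\qquad z,z'\in\cB.
\]
It is \emph{stable} on a set $\cO$ containing the trajectory $u$ if, for all
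$t\ge0$ and $z\in\cO$, the vectors $x=z-u(t)$ and $g=G(z)-G(u(t))-\mu I_hx$
satisfy
\begin{equation}\label{eq:stable}
\ip gx\le-\kappa|x|^2,\qquad |g|\le\Lambda|x|.
\end{equation}
We set $K:=\Lambda/\kappa\ge1$.
\end{definition}

A Lipschitz field that is squeezing on a set containing $u$ is stable there.

\begin{remark}[The setting of \cite{LS}]\label{rem:LS}
In \cite{LS} there is an energy norm with $\|x\|_V^2\ge\lambda_1|x|^2$ and
$|x-I_hx|\le c_0h\|x\|_V$, and
\[
\ip{F(z')-F(z)}{z'-z}\le-\nu\|z'-z\|_V^2+C_{\rm sq}|z'-z|^2,\qquad z,z'\in\cB_*.
\]
Young's inequality gives $2\ip{I_hx}x\ge|x|^2-c_0^2h^2\|x\|_V^2$. Put
$\nu_{\rm eff}:=\nu-\mu c_0^2h^2/2$. Under the exact-model conditions
\begin{equation}\label{eq:exact}
\mu>2C_{\rm sq},\qquad \mu c_0^2h^2<\nu,
\end{equation}
$F$ is therefore $\kappa_0$-squeezing on $\cB_*$, with
$\kappa_0:=\lambda_1\nu_{\rm eff}+\mu/2-C_{\rm sq}$. Under \eqref{eq:LScond},
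$F_M$ is also $(\kappa_0-\ell_M)$-squeezing there. When comparing with
\cite{LS}, we take $\cO=\cB_*$ and start the clock at their absorption time
$T_*$.
\end{remark}

\subsection{Cutoff construction}

Noise drives $v$ out of bounded sets, so we also need stability on all of
$\R^d$. Suppose that $|u(t)|\le R$ for $t\ge0$. Fix $R_1>R$ and a smooth
$\chi:\R^d\to[0,1]$ that equals $1$ on $B_{R_1}$ and is supported in a compact
set $\cB$. For a field $G$ and a constant $L>0$, define
\begin{equation}\label{eq:cutoff}
G^\chi(z):=\chi(z)G(z)-(1-\chi(z))\lambda z,\qquad
\lambda:=2\Bigl(\kappa+\mu\|I_h\|+\frac{L}{R_1-R}\Bigr).
\end{equation}
If $G$ is locally Lipschitz, then $G^\chi$ is globally Lipschitz. Hence
\eqref{eq:nudge} is globally well posed when $F_M=\widehat F_M^\chi$ for a
locally Lipschitz learned field $\widehat F_M$.

\begin{lemma}[Global stability]\label{lem:cutoff}
Let $G$ be $\kappa$-squeezing, $L$-Lipschitz and bounded by $L$ on $\cB$. Then
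$G^\chi$ is stable on $\R^d$, with the same $\kappa$ and with $\Lambda$
independent of $G$ and $u$.
\end{lemma}

\section{Nudging accuracy with surrogate dynamics: two-sided bounds}
\label{sec:track}

We first remove the Lipschitz condition, then introduce the integrated residual,
and then prove the main theorem. In this section $u$ and $v$ are global
solutions that remain in a set $\cO$. The choice $\cO=\R^d$ is allowed.

\subsection{Tracking without derivative control}

\begin{proposition}[Uniformly small residuals]\label{prop:sup}
Let $G$ be stable on $\cO$ and equal to $F$ along $u$, and let
$\delta:=\sup_\cO|F_M-G|<\infty$. For $0<\gamma<2\kappa$ and $t\ge0$,
\[
\E|w(t)|^2\le e^{-\gamma t}|w(0)|^2+
\frac{1-e^{-\gamma t}}{\gamma}\Bigl(\frac{\delta^2}{2\kappa-\gamma}+q\Bigr).
\]
\end{proposition}

\begin{proof}
We have $dw=(g+e)\,dt+\mu\Gamma\,dW$, where $g=G(v)-G(u)-\mu I_hw$ and
$e=(F_M-G)(v)$. The drift is bounded by $\Lambda|w|+\delta$, so second moments
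are locally bounded in time. Moreover,
\[
2\ip{g+e}{w}\le-2\kappa|w|^2+2\delta|w|
\le-\gamma|w|^2+\frac{\delta^2}{2\kappa-\gamma}.
\]
The claim follows from It\^o's formula and Gronwall's inequality.
\end{proof}

\begin{remark}[Comparison with \cite{LS}]
Assume only \eqref{eq:exact}, and take $\Gamma=0$, $G=F$, $\cO=\cB_*$ and
$\gamma=\mu-2C_{\rm sq}$. The rate is then $\gamma\ge\gamma_M$ and the floor is
$\delta_M^2/(2\lambda_1\nu_{\rm eff}\gamma)$, whatever the value of $\ell_M$.
With noise, suppose that $F$ satisfies the hypotheses of Lemma
\ref{lem:cutoff}, and take $F_M=\widehat F_M^\chi$, $G=F^\chi$ and $\cO=\R^d$.
Then $\delta\le\sup_\cB|\widehat F_M-F|$. The global squeezing of the surrogate
assumed in \cite[Theorem 3.15]{LS} is not needed.
\end{remark}

\subsection{The integrated residual}

Let $t_n:=n/\kappa$ and $J_n:=[t_n,t_{n+1}]$. Fix exponents
$0\le\beta\le\alpha\le1$, with $\beta<1/2$ if $\Gamma\ne0$. For a path $x$, put
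\[
[x]_n:=\sup_{s<t\text{ in }J_n}\frac{|x(t)-x(s)|}{(\kappa(t-s))^\beta},
\qquad
\|x\|_n:=\max\Bigl\{\sup_{J_n}|x|,\ K^{-1}[x]_n\Bigr\}.
\]

\begin{definition}[Integrated residual and averaged Lipschitz constant]
The \emph{integrated residual}, including the observation noise, is
\[
\cE(t):=\int_0^tr_M(u(s))\,ds+\mu\Gamma W_t.
\]
The \emph{averaged Lipschitz constant} of a continuous field $r$ on $\R^d$ is
\[
\bar\ell(r):=\sup_{\substack{s\ge0,\ 0<t-s\le1/\kappa\\ x\ne x'}}
\frac{\bigl|\int_s^t\bigl(r(u(\theta)+x)-r(u(\theta)+x')\bigr)\,d\theta\bigr|}
{(\kappa(t-s))^\alpha\,|x-x'|}.
\]
\end{definition}

One always has $\bar\ell(r)\le\operatorname{Lip}(r)/\kappa$. When $\alpha<1$ and
$r$ oscillates along the trajectory, $\bar\ell(r)$ can be far smaller.

\begin{assumption}[Stable, bounded and oscillating parts]\label{ass:split}
On $\cO$ we have $F_M=G+\rb+\ro$, where $G$ is stable on $\cO$,
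$\sup_\cO|\rb|\le\delta$, and $\ro$ is continuous on $\R^d$. Either $\ro=0$, or
$\alpha+\beta>1$ and
\[
\bar\ell(\ro)\le\frac1{20K(1+c_YK)},\qquad c_Y:=\frac1{2^{\alpha+\beta}-2}.
\]
\end{assumption}

Condition \eqref{eq:LScond} gives the case $G=F_M$, $\rb=\ro=0$. For a
regression estimator, $\rb$ will be the bias and $\ro$ the stochastic error. Two
lemmas prepare the proof of the theorem.

\begin{lemma}[Shifted dissipation]\label{lem:shift}
If $g,x\in\R^d$ satisfy \eqref{eq:stable}, then
$\ip gy\le-\kappa|y|^2+\Lambda|x-y|\,|y|$ for every $y\in\R^d$.
\end{lemma}

\begin{lemma}[Young estimate]\label{lem:young}
If $\alpha+\beta>1$, then for every continuous field $r$ and continuous path
$x$,
\[
\Bigl[\int_0^\cdot\bigl(r(u+x)-r(u)\bigr)\,ds\Bigr]_n
\le\bar\ell(r)\Bigl(\sup_{J_n}|x|+c_Y[x]_n\Bigr),
\]
provided that $\bar\ell(r)$ and $[x]_n$ are finite.
\end{lemma}

\subsection{Tracking under averaged model error}

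\begin{theorem}[Two-sided tracking bound]\label{thm:main}
Under Assumption \ref{ass:split}, almost surely, for every $n\ge0$,
\begin{align}
\|w\|_n&\le2^{1-n}|w(0)|+
6K\sum_{j=0}^n2^{j-n}\Bigl([\cE]_j+\frac{2\delta}\kappa\Bigr),\label{eq:upper}\\
\|w\|_n&\ge\frac1{3K}\Bigl([\cE]_n-\frac{2\delta}\kappa\Bigr).\label{eq:lower}
\end{align}
\end{theorem}

\begin{proof}
Since $w-\mu\Gamma W$ is $C^1$, each $\|w\|_n$ is finite. Set
$g:=G(v)-G(u)-\mu I_hw$. Subtracting \eqref{eq:truth} from \eqref{eq:nudge}
gives
\begin{equation}\label{eq:w}
w(t)=w(0)+\int_0^tg\,ds+P(t),
\end{equation}
where
\[
P(t):=\cE(t)+\int_0^t\bigl(\rb(v)-\rb(u)\bigr)ds
+\int_0^t\bigl(\ro(u+w)-\ro(u)\bigr)ds.
\]
By Lemma \ref{lem:young}, Assumption \ref{ass:split} and \eqref{eq:stable},
\begin{equation}\label{eq:PE}
[P-\cE]_n\le\frac{2\delta}\kappa+\frac{\|w\|_n}{20K},\qquad
\Bigl[\int_0^\cdot g\,ds\Bigr]_n\le K\sup_{J_n}|w|.
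\end{equation}
By \eqref{eq:w} and the second inequality, $[P]_n\le2K\|w\|_n$. The first
inequality then gives \eqref{eq:lower}.

For the upper bound, put $p:=[P]_n$ and $a_n:=[\cE]_n+2\delta/\kappa$. On $J_n$,
the path $y:=w-(P-P(t_n))$ satisfies $\dot y=g$ and $|w-y|\le p$. Lemma
\ref{lem:shift} gives
\[
\frac12\frac d{dt}|y|^2\le-\kappa|y|^2+\Lambda p|y|,
\]
and hence $|y(t)|\le e^{-\kappa(t-t_n)}|w(t_n)|+Kp$. Therefore
\begin{equation}\label{eq:window}
|w(t)|\le e^{-\kappa(t-t_n)}|w(t_n)|+2Kp,\qquad t\in J_n.
\end{equation}
Since $[w]_n\le K\sup_{J_n}|w|+p$, it follows that $\|w\|_n\le|w(t_n)|+3Kp$. On
the other hand, \eqref{eq:PE} gives $p\le a_n+\|w\|_n/(20K)$. Solving these two
inequalities, we find
\begin{equation}\label{eq:solve}
\|w\|_n\le\tfrac{20}{17}\bigl(|w(t_n)|+3Ka_n\bigr),\qquad
p\le\tfrac{20}{17}a_n+\tfrac1{17K}|w(t_n)|.
\end{equation}
Insert the bound on $p$ in \eqref{eq:window}. As $e^{-1}+2/17<1/2$, we obtain
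$|w(t_{n+1})|\le\frac12|w(t_n)|+\frac{40}{17}Ka_n$. By induction,
\[
|w(t_n)|\le2^{-n}|w(0)|+\tfrac{80}{17}K\sum_{j<n}2^{j-n}a_j.
\]
The first bound in \eqref{eq:solve} now yields \eqref{eq:upper}, because
$1600/289<6$.
\end{proof}

The proof uses only the H\"older continuity of the noise, so $W$ may be replaced
by any locally $\beta$-H\"older path starting at $0$.

\begin{corollary}[The error floor]\label{cor:floor}
Let $\Gamma=0$ and let $F_M$ be stable on $\cO$, as is the case under the
hypotheses of \cite[Theorem 3.8]{LS}. Define
\[
\Delta_M:=\limsup_{n\to\infty}\ \sup_{s,t\in J_n}
\Bigl|\int_s^tr_M(u(\theta))\,d\theta\Bigr|.
\]
Then
\[
\frac{\Delta_M}{3K}\le\limsup_{t\to\infty}|w(t)|\le12K\Delta_M.
\]
In particular, $w(t)\to0$ if and only if $\Delta_M=0$.
\end{corollary}

\begin{proof}
Take $G=F_M$, $\rb=\ro=0$ and $\beta=0$. The upper bound follows from
\eqref{eq:upper}. Here $P=\cE$, so \eqref{eq:w} and \eqref{eq:PE} give
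$[\cE]_n\le(2+K)\sup_{J_n}|w|$, which proves the lower bound.
\end{proof}

In the setting of \cite{LS}, $\Delta_M\le\delta_M/\kappa$. The next section
shows that integrating the residual can gain a power of $M$.

\section{Sample complexity: optimal rates for nudging}\label{sec:samples}

We apply Theorem \ref{thm:main} to two learning procedures and then show that
the resulting rates are optimal. The theorems are proved in Appendices
\ref{app:poly}--\ref{app:lower}.

\subsection{Function classes and training data}

Fix $m\ge1$ and $m_0:=\lceil m\rceil-1$. Let $\cH$ consist of the fields $G$ on
$\R^d$ such that $\|D^jG\|_\infty\le L$ for $j\le m_0$ and $D^{m_0}G$ is
$(m-m_0)$-H\"older with constant $L$. These fields are $L$-Lipschitz. Set
\[
\cC:=\{G\in\cH:\ G\text{ is $\kappa$-squeezing on }\cB\}.
\]
We assume that $F\in\cC$ and $|u(t)|\le R$, and we use the cutoff
\eqref{eq:cutoff}. The global bounds on $F$ are harmless, since $F$ may be
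modified away from $\cB$. The flow of $G$ is denoted by $S^G_t$, and
$S_t:=S_t^F$.

An index $\iota\in\{0,1\}$ distinguishes two cases. For $\iota=0$ nothing more
is assumed. For $\iota=1$ we assume that
\[
|F(u(t))|\ge V>0\qquad\text{for all }t\ge0.
\]
This holds on any compact invariant set that contains no equilibrium.

\begin{lemma}[Occupation times]\label{lem:occ}
In a time interval of length $T$, the trajectory $u$ spends time at most
$C_T\rho^\iota$ in any cube of side $\rho$.
\end{lemma}

The training data are
\[
X_i\overset{\rm iid}{\sim}\varrho,\qquad Y_i=F^{\rm lab}(X_i)+\xi_i,
\qquad 1\le i\le M,
\]
where $F^{\rm lab}\in\cH$ and $\sup_\cB|F^{\rm lab}-F|\le\delta_{\rm lab}$. The
$\xi_i$ are independent of each other and of the inputs, and
$\E e^{\ip a{\xi_i}}\le e^{\sigma^2|a|^2/2}$ for all $a\in\R^d$, with
$\sigma\ge0$. Constants $c,C,M_0$ may depend on the fixed parameters of the
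classes, the cutoff, the feedback and the sampling model. They do not depend on
$M$, $t$, $F$, $\Gamma$, $\delta_{\rm lab}$ or the initial states.

\subsection{Least squares with a local polynomial dictionary}

Fix $\psi\in C_c^\infty((-1,1)^d)$ with $\psi\ge0$ and
$\sum_{k\in\mathbb Z^d}\psi(\cdot-k)=1$, and let
\[
b:=\max\Bigl\{(\sigma^2/M)^{1/(2m+d-\iota)},\ (\log^2M/M)^{1/d}\Bigr\}.
\]
Consider the indices $k$ for which $bk+[-b,b]^d$ meets $\cB$. For each of them,
let $\widehat p_k$ be the least squares polynomial of degree at most $m_0$
fitted to the data in $Q_k:=bk+[0,b)^d$. Define
\[
\widehat F_M(z):=\sum_k\psi(z/b-k)\,\widehat p_k(z),\qquad
F_M:=\widehat F_M^\chi.
\]
If some fit is not unique, or if $\sup_\cB|\widehat F_M|>M$, we reset
$\widehat F_M$ to zero.

\begin{theorem}[Tracking with a least squares surrogate]\label{thm:poly}
Let $m>1$. Suppose that, on a neighborhood of $\cB$, the measure $\varrho$ has a
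density bounded above and below by positive constants. For $M\ge M_0$ and all
$t\ge0$,
\[
\E|w(t)|^2\le C\bigl(4^{-\kappa t}|w(0)|^2+b^{2m}+\delta_{\rm lab}^2+q\bigr).
\]
If $\Gamma=0$, then with probability at least $1-1/M$,
\[
|w(t)|\le C\bigl(2^{-\kappa t}|w(0)|+b^m\log M+\delta_{\rm lab}\bigr)
\qquad\text{for all }t\ge0.
\]
\end{theorem}

\begin{remark}[Vector-field labels]
Let $F^{\rm lab}=F$, $\sigma>0$, $\Gamma=0$ and $\iota=1$. The error floor is of
order $M^{-m/(2m+d-1)}$. A bound proportional to $\delta_M$ cannot give this
rate, since even a single value of the field cannot be estimated faster than
$M^{-m/(2m+d)}$ \cite{Stone}.
\end{remark}

\begin{remark}[Solution-map labels]
Exact values of $S_{\Delta t}$ provide labels with $\sigma=0$ for
\[
F^{\rm lab}=\frac{S_{\Delta t}-\mathrm{id}}{\Delta t}
=\frac1{\Delta t}\int_0^{\Delta t}F\circ S_s\,ds.
\]
For $\Delta t\le1$ this field lies in $\cH$ once $L$ is enlarged, and
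$\delta_{\rm lab}\le L^2\Delta t/2$. Thus, for $\Gamma=0$,
$M\asymp\varepsilon^{-d/m}\log^2(1/\varepsilon)$ values give a floor of order
$\varepsilon+\Delta t$. For a floor of order $\varepsilon/\Delta t+\Delta t$,
the network bound \cite[Corollary 5.25]{LS} requires
$M\gtrsim\varepsilon^{-4-d/(m-s)}$ samples. It also requires
$m>s:=\lfloor d/2\rfloor+2$ and labels for all derivatives up to order $s$.
\end{remark}

\subsection{Training data on a low-dimensional set}

Training states often come from long simulations, as in the experiments of
\cite{LS}. They then concentrate on an attractor, and the density condition of
Theorem \ref{thm:poly} fails. The following assumption allows for this.

\begin{assumption}[Dimension and coverage]\label{ass:dim}
The measure $\varrho$ is supported in $[-R,R]^d$. For some real $D\ge1$ and
every $j\ge0$, at most $C_\varrho2^{jD}$ dyadic subcubes of generation $j$ have
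positive mass. The state $u(0)$ is random and independent of the training data,
and the law of $u(t)$ is at most $C_\varrho\varrho$ for every $t\ge0$.
\end{assumption}

The last condition holds when $\varrho$ is invariant and $u(0)\sim\varrho$. No
manifold structure or lower bound on the mass of balls is required.

\begin{theorem}[Tracking at the intrinsic rate]\label{thm:fractal}
Let $m\ge1$ and $F^{\rm lab}=F$. There is an estimator $\widehat F_M\in\cC$,
constructed without knowledge of $\varrho$, $D$, $\iota$ or $V$, with the
following property. Under Assumption \ref{ass:dim}, nudging with
$F_M=\widehat F_M^\chi$ satisfies, for $M\ge M_0$ and all $t\ge0$,
\[
\E|w(t)|^2\le C\Bigl(4^{-\kappa t}\,\E|w(0)|^2+
\Bigl(\frac{\log^4M}{M}\Bigr)^{\frac{2m}{2m+D-\iota}}+q\Bigr).
\]
\end{theorem}

On a limit cycle, $D=\iota=1$, and the rate is parametric up to logarithms even
for Lipschitz fields.

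\subsection{Lower bounds}

\begin{theorem}[Optimality among all algorithms]\label{thm:lower}
Let $d\ge3$, $m\ge1$, $\iota\in\{0,1\}$, $F^{\rm lab}=F$, and
$\xi_i\sim N(0,\sigma^2I)$ with $\sigma>0$. Let $I_h$ be the projection onto the
first $d-1$ coordinates. Take $\mu=1/2$, $\kappa=1/4$, $R=2\sqrt d$, $V=1$, and
$L,C_\varrho$ sufficiently large. Fix $t\ge0$ and $M\ge M_0$. Let $\widehat u$
be any measurable function of the training data and of the entire noise-free
path $(I_hu(s))_{s\ge0}$.
\begin{enumerate}
\item[(i)] For each $\varrho$ as in Theorem \ref{thm:poly}, there are admissible
$F$ and $u(0)$ such that
\[\E|\widehat u-u(t)|^2\ge cM^{-2m/(2m+d-\iota)}.\]
\item[(ii)] For each integer $1\le D\le d-1$, there are admissible $F$,
$\varrho$ and $u(0)$ satisfying Assumption \ref{ass:dim} such that
\[\E|\widehat u-u(t)|^2\ge cM^{-2m/(2m+D-\iota)}.\]
\end{enumerate}
\end{theorem}

\section{Conclusions}

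The error of nudging with a surrogate is governed, up to constants, by the
residual integrated along the true trajectory. Uniform accuracy of derivatives
is unnecessary, and motion along the trajectory removes one dimension from the
optimal sample complexity.

Several questions remain. The constant $K$ grows with the stiffness of the
system, so Theorem \ref{thm:main} does not pass directly to partial differential
equations. The estimator of Theorem \ref{thm:fractal} searches over $\cC$, and
we make no claim that it can be computed efficiently. Finally, Theorem
\ref{thm:lower}(ii) uses a sampling measure that dominates the invariant
measure. If the two are known to coincide, the inputs themselves carry
information about $F$, and faster rates may be possible.

\appendix

\section{Proofs of the auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:cutoff}]
The field $G^\chi(z)+\lambda z=\chi(z)(G(z)+\lambda z)$ has a Lipschitz bound
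that is uniform in $G$. This gives the second inequality in \eqref{eq:stable}.
For the first, write $u=u(t)$, $x=z-u$ and
\[
g=\chi(z)\bigl(G(z)-G(u)-\mu I_hx\bigr)
+(1-\chi(z))\bigl(-\lambda z-G(u)-\mu I_hx\bigr).
\]
If $\chi(z)>0$, then $z,u\in\cB$, and the inner product of the first bracket
with $x$ is at most $-\kappa|x|^2$. If $\chi(z)<1$, then $|z|>R_1$. Hence
$|x|\ge R_1-R$ and $2\ip zx=|x|^2+|z|^2-|u|^2\ge|x|^2$. The inner product of the
second bracket with $x$ is then at most
\[
\Bigl(-\frac\lambda2+\frac L{R_1-R}+\mu\|I_h\|\Bigr)|x|^2=-\kappa|x|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
If $x=0$, then $g=0$ and the claim follows from $\Lambda\ge\kappa$. Otherwise
write $g=-ax+g_\perp$, with $a\ge\kappa$ and $g_\perp\perp x$, and set
\[
T:=-aI+|x|^{-2}(g_\perp x^\top-xg_\perp^\top).
\]
The second term is skew-symmetric with norm $|g_\perp|/|x|$. Thus $Tx=g$,
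$\ip{Ty}y=-a|y|^2$, and $\|T\|^2=a^2+|g_\perp|^2/|x|^2\le\Lambda^2$. Now use
$\ip gy=\ip{Ty}y+\ip{T(x-y)}y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:young}]
Fix $s<t$ in $J_n$ and put $\eta:=\kappa(t-s)\le1$. Divide $[s,t]$ into $2^j$
equal intervals. Let $A_j$ be the integral of $r(u+x)-r(u)$ over $[s,t]$, with
$x$ frozen at the left endpoint of each interval. By continuity, $A_j$ converges
to the unfrozen integral. We have $|A_0|\le\bar\ell(r)\eta^\alpha\sup_{J_n}|x|$.
Passing from $A_j$ to $A_{j+1}$ changes the frozen value on $2^j$ intervals of
length $2^{-j-1}(t-s)$, so
\[
|A_{j+1}-A_j|\le2^j\,\bar\ell(r)\,[x]_n\,(2^{-j-1}\eta)^{\alpha+\beta}.
\]
These bounds sum to $c_Y\bar\ell(r)[x]_n\eta^{\alpha+\beta}$. Divide by
$\eta^\beta$ and use $\alpha\ge\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:occ}]
For $\iota=0$ take $C_T=T$. Let $\iota=1$. From
$|\dot u(t)-\dot u(s)|\le L\int_s^t|\dot u|$ and Gronwall's inequality,
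\[
|\dot u(t)-\dot u(s)|\le(e^{L(t-s)}-1)|\dot u(s)|\le\tfrac12|\dot u(s)|,
\qquad 0\le t-s\le\frac1{3L}.
\]
On this interval the component of $u$ along $\dot u(s)$ increases with speed at
least $V/2$. The time spent in the cube is therefore at most $2\sqrt d\rho/V$.
Cover the given interval by $\lceil3LT\rceil$ such intervals.
\end{proof}

\section{Proofs for the least squares surrogate}\label{app:poly}

We use two standard facts. The first is the matrix Chernoff bound \cite{Tropp}.
If $\Sigma$ is a sum of independent positive semidefinite $p\times p$ matrices
of norm at most $B$, and $\E\Sigma\succeq aI$, then
$\mathbb P(\lambda_{\min}(\Sigma)\le a/2)\le pe^{-a/(8B)}$. The second is
Kolmogorov's criterion. If the increments of a continuous process $U$ on $J_n$
are sub-Gaussian with variance proxy $a^2|t-s|$, then $\E[U]_n^2\le Ca^2$ for
$\beta<1/2$. In particular,
\begin{equation}\label{eq:BM}
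\E[\mu\Gamma W]_n^2\le Cq.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Choose
\[
\tfrac12<\alpha<\min\{1,m-\tfrac12\},\qquad 1-\alpha<\beta<\tfrac12,\qquad
\epsilon:=m-\alpha-\tfrac12>0.
\]
For large $M$ we have $M^{-1/d}\le b\le M^{-c}$. Call an event \emph{negligible}
if its probability is at most $M^Ce^{-c\log^2M}$.

\emph{Step 1: decomposition.} Let $\phi$ be the vector of monomials of degree at
most $m_0$. Set $\phi_{ki}:=\phi(X_i/b-k)$ and
$\Sigma_k:=\sum_{X_i\in Q_k}\phi_{ki}\phi_{ki}^\top$. The lower density bound
gives $\E\Sigma_k\succeq cMb^dI$. Let $\Omega_1$ be the event that, for every
$k$,
\[
\Sigma_k\succeq\tfrac c2Mb^dI,\qquad \#\{i:X_i\in Q_k\}\le CMb^d.
\]
Since $Mb^d\ge\log^2M$, the matrix and scalar Chernoff bounds show that
$\Omega_1^c$ is negligible. Until Step 4, we condition on inputs in $\Omega_1$.

Least squares reproduces the Taylor polynomial of $F^{\rm lab}$ at $bk$, and the
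Taylor remainder is $O(b^m)$ on $bk+[-b,b]^d$. The remainder changes the
coefficients in the basis $\phi(\cdot/b-k)$ by at most
$C\lambda_{\min}(\Sigma_k)^{-1/2}(Mb^d)^{1/2}b^m\le Cb^m$. The noise changes
them by
\[
\eta_k:=\Sigma_k^{-1}\sum_{X_i\in Q_k}\phi_{ki}\xi_i^\top.
\]
Unless the estimator is reset, we therefore have $F_M=F^\chi+\rb+\ro$, where
\begin{equation}\label{eq:decomp}
\sup|\rb|\le Cb^m+\delta_{\rm lab},\qquad
\ro(z):=\chi(z)\sum_k\psi(z/b-k)\,\eta_k^\top\phi(z/b-k).
\end{equation}
The $\eta_k$ are independent. For a vector $a$ and a unit vector $e$, the
variable $a^\top\eta_ke$ is sub-Gaussian with variance proxy
$\sigma^2a^\top\Sigma_k^{-1}a\le Cb^{2m-\iota}|a|^2$.

\emph{Step 2: averaging.} For $z$ on the trajectory $u$, $0<t\le1/\kappa$,
$x\in\R^d$ and $j\in\{0,1\}$, set
\[
U_j(z,t,x):=\int_0^tD^j\ro(S_sz+x)\,ds.
\]
Let $T_k$ be the time that $S_sz+x$ spends in $bk+[-b,b]^d$ during $[0,t]$. Then
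$\sum_kT_k\le3^dt$, and Lemma \ref{lem:occ} gives $T_k\le C\min\{t,b^\iota\}$.
Each entry of $U_j$ has the form $\sum_ka_k^\top\eta_ke$ with
$|a_k|\le Cb^{-j}T_k$. Its variance proxy is thus at most
$Cb^{2m-\iota-2j}\,t\min\{t,b^\iota\}$. Since
$\min\{t,b^\iota\}\le t^{2\alpha-1}b^{\iota(2-2\alpha)}$, we obtain the proxies
\begin{equation}\label{eq:proxy}
Cb^{2m}t\quad\text{for }U_0,\qquad Cb^{2\epsilon}t^{2\alpha}\quad\text{for }U_1.
\end{equation}
By Kolmogorov's criterion, for every $n$,
\begin{equation}\label{eq:kolm}
\E\Bigl(\mathbf 1_{\Omega_1}\Bigl[\int_0^\cdot\ro(u)\,ds\Bigr]_n^2\Bigr)
\le Cb^{2m}.
\end{equation}

\emph{Step 3: uniform bounds.} Outside a negligible event,
$\max_k\|\eta_k\|\le1$. Then there is no reset for large $M$, and
$\|D^j\ro\|_\infty\le Cb^{-j}$ for $j\le2$. Consider $t^{-1/2}U_0$ and
$t^{-\alpha}U_1$ as functions of $(z,t,x)$. Both vanish for $|x|>C$. Both are
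bounded by $b^m$ for $t\le M^{-C_1}$, if $C_1$ is large. On the remaining
bounded subset of $\R^{2d+1}$, both are $M^{C_2}$-Lipschitz. A deterministic net
of $M^{C_3}$ points of this subset therefore determines them to within $b^m$. By
\eqref{eq:proxy} and a union bound over the net, outside a further negligible
event,
\begin{equation}\label{eq:unif}
\sup t^{-1/2}|U_0|\le2b^m\log M,\qquad
\sup t^{-\alpha}\|U_1\|\le2b^\epsilon\log M.
\end{equation}
The second bound and the mean value theorem in $x$ give
$\bar\ell(\ro)\le Cb^\epsilon\log M$, which tends to zero.

\emph{Step 4: tracking.} Let $\Omega\subset\Omega_1$ be the event on which the
conclusions of Step 3 hold. On $\Omega$, for $M\ge M_0$, Lemma \ref{lem:cutoff}
and \eqref{eq:decomp} verify Assumption \ref{ass:split} with $G=F^\chi$,
$\cO=\R^d$ and $\delta=Cb^m+\delta_{\rm lab}$. Moreover,
\[
[\cE]_n\le\frac\delta\kappa+\Bigl[\int_0^\cdot\ro(u)\,ds\Bigr]_n
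+[\mu\Gamma W]_n.
\]
For $t\in J_n$ we have $2^{-n}\le2\cdot2^{-\kappa t}$. The second assertion of
the theorem now follows from \eqref{eq:upper} and \eqref{eq:unif}.

On $\Omega^c$, use the same $G$ with $\ro=0$, $\rb=\chi(\widehat F_M-F)$ and
$\delta=M+L$. Square \eqref{eq:upper} in both cases, apply the Cauchy--Schwarz
inequality to the geometric sum, and take expectations. The first assertion
follows from \eqref{eq:BM}, \eqref{eq:kolm} and
$(M+L)^2\,\mathbb P(\Omega^c)\le b^{2m}$.
\end{proof}

\section{Proofs for low-dimensional training data}\label{app:fractal}

The data give little control of $F$ away from the support of $\varrho$. We
therefore estimate the flow by a Picard iteration, and then select a squeezing
field whose flow fits the estimate.

Let $\tau:=1/(8L)$ and $N:=\lceil\log_2M\rceil$. Split the data into $N$ folds
of size $M':=\lfloor M/N\rfloor$, written $(X_i^k,Y_i^k)$. Put
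$\varsigma:=C_4(1+\sigma)\sqrt{\log M}$, with $C_4$ large. For a continuous
curve $\gamma$ on $[0,\tau]$ and $t\in[0,\tau]$, define
\begin{equation}\label{eq:risk}
\cR_k(\gamma,t)^2:=\min_{a\in\R^{M'}}\Bigl\{\sup_{G\in\cH}
\Bigl|\int_0^tG(\gamma(s))\,ds-\sum_ia_iG(X_i^k)\Bigr|^2
+\varsigma^2|a|^2\Bigr\}.
\end{equation}
The objective is continuous in all its arguments and strongly convex in $a$. Its
minimizer $a^k(\gamma,t)$ is therefore unique and measurable. Set
$\cR_k(\gamma):=\sup_{t\le\tau}\cR_k(\gamma,t)$. Since the fields in $\cH$ are
$L$-Lipschitz,
\begin{equation}\label{eq:Rlip}
|\cR_k(\gamma)-\cR_k(\gamma')|\le\tfrac18\|\gamma-\gamma'\|_\infty.
\end{equation}

\begin{lemma}[Risk along the true trajectory]\label{lem:risk}
Under Assumption \ref{ass:dim}, for every $k$ and $t_0\ge0$,
\[
\E\,\cR_k\bigl(u(t_0+\cdot)\bigr)^2\le C\varepsilon_M^2,\qquad
\varepsilon_M:=(\log^4M/M)^{m/(2m+D-\iota)}.
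\]
\end{lemma}

\begin{proof}
We omit the index $k$. Choose a dyadic side length
$b\asymp\varepsilon_M^{1/m}$. Call the dyadic cubes of side $\rho_j:=2^jb$ the
cubes of level $j$. Here $0\le j\le j_0\le C\log M$, and level $j_0$ is
$[-R,R]^d$ itself. At most $C\rho_j^{-D}$ cubes of level $j$ have positive mass.

\emph{Step 1: weights for point values.} Given $y\in[-R,R]^d$, put $X_0:=y$. Let
$\Pi$ be the orthogonal projection of $\R^{M'+1}$ onto the vectors
$(f(X_i))_{i=0}^{M'}$, where $f$ is a polynomial of degree at most $m_0$ on each
cube of level $0$. The matrix $\Pi$ is block diagonal over the cubes, and its
blocks have rank at most $p:=\binom{d+m_0}{d}$. Let $\vartheta(y):=\Pi_{00}$.
Let $n(y)$ be the number of indices $i\ge0$ with $X_i$ in the level $0$ cube of
$y$.

If $\vartheta(y)\le1/2$, set $j(y):=0$ and
$a_i(y):=\Pi_{0i}/(1-\vartheta(y))$ for $i\ge1$. These weights are supported in
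the cube of $y$ and reproduce polynomials of degree at most $m_0$ at $y$. Since
$\Pi^2=\Pi$, they satisfy $|a(y)|^2=\vartheta/(1-\vartheta)$. If
$\vartheta(y)>1/2$, let $j(y)$ be the lowest level at which the cube of $y$
contains a training input, and put unit weight on the first such input. In both
cases $|a(y)|^2\le\min\{1,2\vartheta(y)\}$.

Let $B(y):=\sup_{G\in\cH}|G(y)-\sum_ia_i(y)G(X_i)|$. In the first case, Taylor's
theorem gives $B(y)\le Cb^m\sum_i|a_i(y)|$. In the second, $B(y)\le C\rho_{j(y)}$.
Hence
\begin{equation}\label{eq:B}
B(y)^2\le Cb^{2m}n(y)\vartheta(y)+C\rho_{j(y)}^2|a(y)|^2.
\end{equation}

\emph{Step 2: exchangeability.} Let $X_0\sim\varrho$ be independent of the data,
so that $X_0,\dots,X_{M'}$ are exchangeable. Each block of $\Pi$ has trace at
most $p$. Averaging over the index gives
\[
\E\,\vartheta(X_0)\le Cb^{-D}/M',\qquad \E\,n(X_0)\vartheta(X_0)\le p.
\]
If $j(X_0)=j\ge1$, then $X_0$ is alone in its cube of level $j-1$. By
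exchangeability, this has probability at most $C\rho_j^{-D}/M'$. Thus, for every
$j\ge0$,
\begin{equation}\label{eq:level}
\E\bigl(|a(X_0)|^2\mathbf 1_{j(X_0)=j}\bigr)\le C\rho_j^{-D}/M'.
\end{equation}
Since $\rho_j\le2R$ and $D\ge\iota$, we have
$\rho_j^{2-D}\le C\rho_j^{\iota-D}\le Cb^{\iota-D}$. It follows from
\eqref{eq:B} that
\begin{equation}\label{eq:EB}
\E B(X_0)^2\le Cb^{2m}+Cb^{\iota-D}\log M/M'.
\end{equation}

\emph{Step 3: integration.} Let $\gamma:=u(t_0+\cdot)$. In \eqref{eq:risk}, use
the weights
\[
\bar a:=\sum_{j=0}^{j_0}\bar a^j,\qquad
\bar a^j:=\int_0^ta(\gamma(s))\,\mathbf 1_{j(\gamma(s))=j}\,ds.
\]
The first term in \eqref{eq:risk} is then at most
$\tau\int_0^\tau B(\gamma(s))^2ds$. The contributions of different cubes of
level $j$ to $\bar a^j$ have disjoint supports. Applying the Cauchy--Schwarz
inequality and Lemma \ref{lem:occ} in each cube, we obtain
\[
|\bar a^j|^2\le C\rho_j^\iota\int_0^\tau
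|a(\gamma(s))|^2\mathbf 1_{j(\gamma(s))=j}\,ds.
\]
Neither bound depends on $t$. The point $\gamma(s)$ is independent of the data
and has law at most $C_\varrho\varrho$, so \eqref{eq:level} and \eqref{eq:EB}
apply to it up to a constant. Using
$|\bar a|^2\le(j_0+1)\sum_j|\bar a^j|^2$, we conclude that
\[
\E\,\cR_k(\gamma)^2\le Cb^{2m}+C(1+\varsigma^2)\frac{b^{\iota-D}\log^2M}{M'}
\le Cb^{2m}+C\frac{b^{\iota-D}\log^4M}{M}\le C\varepsilon_M^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fractal}]
\emph{Step 1: estimating the flow.} Let $\mathcal Z$ be a $1/M$-net of $B_R$
with at most $CM^d$ points. For $z\in\mathcal Z$, set $\gamma_0^z\equiv z$. For
$1\le k\le N$, define
\[
\gamma_k^z(t):=z+\sum_ia_i^k(\gamma_{k-1}^z,t)\,Y_i^k,
\qquad t\in\{0,\tau/M,\dots,\tau\},
\]
and interpolate linearly in $t$. The weights at stage $k$ are independent of the
noise in fold $k$. Each such weight vector $a$ therefore satisfies
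$|\sum_ia_i\xi_i^k|\le\varsigma|a|$, except with probability
$2dM^{-C_4^2/(2d)}$. For large $C_4$, all these inequalities hold on an event
$\Omega$ of probability at least $1-M^{-2}$.

Work on $\Omega$ and put $e_k:=\|\gamma_k^z-S_\cdot z\|_\infty$. At grid times,
$\gamma_k^z(t)$ differs from $z+\int_0^tF(\gamma_{k-1}^z)\,ds$ by at most
$\sqrt2\,\cR_k(\gamma_{k-1}^z)$. The curve $S_\cdot z$ differs from its linear
interpolant by at most $1/M$. By \eqref{eq:Rlip},
\[
e_k\le\tfrac18e_{k-1}+\sqrt2\,\cR_k(\gamma_{k-1}^z)+\tfrac1M
\le\tfrac12e_{k-1}+2\cR_k(S_\cdot z)+\tfrac1M.
\]
Since $e_0\le1$, it follows that
\begin{equation}\label{eq:picard}
\|\gamma_N^z-S_\cdot z\|_\infty\le\cR(S_\cdot z),\qquad
\cR(\gamma):=\frac3M+2\sum_{k=1}^N2^{k-N}\cR_k(\gamma).
\end{equation}
The functional $\cR$ is $\frac12$-Lipschitz by \eqref{eq:Rlip}.

\emph{Step 2: selecting a field.} Fix a sequence that is dense in $\cC$ for
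locally uniform convergence. Let $\widehat F_M$ be its first member $G$ such
that
\[
\|S_\cdot^Gz-\gamma_N^z\|_\infty<\cR(S^G_\cdot z)+1/M
\qquad\text{for all }z\in\mathcal Z.
\]
If there is none, take the first member of the sequence. The condition is open
in $G$, and on $\Omega$ it holds for $F$ by \eqref{eq:picard}. So on $\Omega$ it
holds for $\widehat F_M$. Put
$e(z):=\|S^{\widehat F_M}_\cdot z-S_\cdot z\|_\infty$. For $z\in\mathcal Z$ we
obtain
\[
e(z)\le2\cR(S_\cdot z)+\tfrac12e(z)+1/M.
\]
Both flows are Lipschitz in $z$. Hence, on $\Omega$,
$e(z)\le4\cR(S_\cdot z)+C/M$ for every $z\in B_R$.

\emph{Step 3: tracking.} For $t\le\tau$,
\[
\int_0^t(\widehat F_M-F)(S_sz)\,ds=S_t^{\widehat F_M}z-S_tz
-\int_0^t\bigl(\widehat F_M(S_s^{\widehat F_M}z)-\widehat F_M(S_sz)\bigr)ds,
\]
and this has norm at most $2e(z)$. Cover $J_n$ by $\lceil1/(\kappa\tau)\rceil$
intervals of length $\tau$, and apply Lemma \ref{lem:risk} at their left
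endpoints. On $\Omega^c$, use $|r_M(u)|\le2L$. Together with \eqref{eq:BM}, this
gives $\E[\cE]_n^2\le C(\varepsilon_M^2+q)$ for $\beta=0$ and all $n$. Since
$\widehat F_M\in\cC$, Lemma \ref{lem:cutoff} shows that $F_M$ is stable on
$\R^d$. The result follows from \eqref{eq:upper} with $G=F_M$ and $\rb=\ro=0$.
\end{proof}

\section{Proofs for the lower bounds}\label{app:lower}

We use the two-point and hypercube methods; see \cite{Tsy}. If two laws $P_\pm$
have Kullback--Leibler divergence at most $1/2$, then their total variation
distance is at most $1/2$ by Pinsker's inequality. Every statistic $\widehat y$
then satisfies
\begin{equation}\label{eq:two}
\E_+(\widehat y-\varepsilon)^2+\E_-(\widehat y+\varepsilon)^2
\ge2\varepsilon^2\int\min\{dP_+,dP_-\}\ge\varepsilon^2.
\end{equation}
For fields $F,F'$ and a common input law $\varrho$, the divergence between the
laws of the training data is $M\|F-F'\|_{L^2(\varrho)}^2/(2\sigma^2)$.

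\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $z=(x,y)\in\R^{d-1}\times\R$ and $Jx:=(-x_2,x_1,0,\dots,0)$. Consider the
fields
\[
F_f(x,y):=\bigl(\iota Jx,\ -y+f(x,y)\bigr),
\]
multiplied by a fixed smooth, compactly supported function equal to $1$ on
$\cB$. If $\operatorname{Lip}(f)\le1/4$, then $F_f$ is $\frac14$-squeezing on
$\cB$. The observed path $x(\cdot)$ does not depend on $f$. It conserves
$\theta(x)\in\R^{d-1-\iota}$, where
\[
\theta(x):=x\quad(\iota=0),\qquad
\theta(x):=\Bigl(\sqrt{x_1^2+x_2^2},\,x_3,\dots,x_{d-1}\Bigr)\quad(\iota=1).
\]

In each dimension, let $\varphi$ be a smooth function with values in $[0,1]$,
supported in $\{|\cdot|_\infty<1/2\}$ and equal to $1$ on
$\{|\cdot|_\infty\le1/4\}$. In dimension zero, let $\varphi=1$. Let $1/b$ be a
positive integer and $\varepsilon:=c_1b^m$. The functions $f$ below satisfy
$\|D^jf\|_\infty\le Cc_1b^{m-j}$ for $j\le m_0+1$. By interpolation,
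$F_f\in\cC$ when $c_1$ is small and $L$ is large. The trajectories below have
$\theta(x)\in[1,2]^{d-1-\iota}$ and $|y|\le1$. They lie in $B_R$, and their
speed is at least $1$ when $\iota=1$.

\emph{(i)} Take $b\asymp M^{-1/(2m+d-\iota)}$ and a point $x_0$ with
$\theta(x_0)=(1,\dots,1)$. Set
\[
f_\pm(x,y):=\pm\varepsilon\,
\varphi\Bigl(\frac{\theta(x)-\theta(x_0)}b,\frac yb\Bigr),\qquad
u_\pm(0):=(x_0,\pm\varepsilon).
\]
For $c_1\le1/4$ we have $\varepsilon\le b/4$, so $y(t)=\pm\varepsilon$ for all
$t$. The two observed paths coincide. The support of $f_\pm$ lies in $B_R$ and
has volume at most $Cb^{d-\iota}$. The divergence between the training laws is
thus at most $CM\varepsilon^2b^{d-\iota}\le Cc_1^2$, which is at most $1/2$ for
small $c_1$. By \eqref{eq:two}, one of the two risks is at least
$\varepsilon^2/2$.

\emph{(ii)} Put $D':=D-\iota$ and take $b\asymp M^{-1/(2m+D')}$. Let $\theta'$
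denote the first $D'$ coordinates of $\theta$. Draw $x(0)$ so that $\theta'$ is
uniform on $[1,2]^{D'}$ and the other coordinates of $\theta$ equal $1$. If
$\iota=1$, let the polar angle of $(x_1,x_2)$ be uniform and independent of
$\theta'$. Partition $[1,2]^{D'}$ into cubes of side $b$ with centers $\zeta_j$.
For signs $\omega=(\omega_j)$, set
\[
f_\omega(x):=\varepsilon\sum_j\omega_j\,
\varphi\Bigl(\frac{\theta'(x)-\zeta_j}b\Bigr),\qquad
u(0):=\bigl(x(0),f_\omega(x(0))\bigr).
\]
Then $y(t)$ is constant, and the law $\pi_\omega$ of $u(0)$ is invariant.

Let $\varrho$ be the average of the two laws $\pi_\omega$ whose signs are all
equal. Comparing the measures over each cube gives $\pi_\omega\le2\varrho$ for
every $\omega$. The support of $\varrho$ is the union of two images of $[0,1]^D$
under maps whose Lipschitz constants are bounded independently of $b$. Hence
Assumption \ref{ass:dim} holds.

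Flipping one sign gives a divergence of at most $CM\varepsilon^2b^{D'}\le1/2$,
for small $c_1$. Condition on a value of $x(0)$ with
$|\theta'(x(0))-\zeta_j|_\infty\le b/4$ for some $j$; such values have total
probability $2^{-D'}$. The observed path is then fixed, and
$y(t)=\varepsilon\omega_j$. Pair each $\omega$ with its flip at $j$ and apply
\eqref{eq:two}. The risk averaged over $\omega$ is at least
$2^{-D'-1}\varepsilon^2$, so some $\omega$ has at least this risk.
\end{proof}

\end{document}
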